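# Optimal Forward Pruning for Active Information Acquisition under Unknown Disturbances in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pruned tree search is a standard way to plan the trajectory of a sensing robot, and it has been extended to linear targets driven by arbitrary unknown inputs. The guarantees for this extension degenerate when an input is present, and they do not bound the size of the tree. We determine the trade-off between size and accuracy for terminal log-determinant costs in fixed dimension. We assume the usual rank condition, a positive process noise floor, Lipschitz sensor models, and a known covariance bound along an optimal trajectory. For a target with $n_y$ states and $n_d<n_y$ unknown inputs, put $m=n_y-n_d$ and $\nu_r=\frac12(rm-\binom r2-1)$. Take $r=m$ for state or joint tracking, and $r=\min\{n_d,m\}$ for input tracking. Consider a sensor with nonexpansive motion, finitely many modes and $n_x$ bounded continuous coordinates. At fixed horizon and model constants, $O(\gamma^{-n_x-\nu_r})$ nodes per mode suffice for suboptimality $\gamma$. Every deterministic pruning rule that does not look ahead needs that many in the worst case. When $r=m$, the operation count has the same exponent up to an arbitrarily small constant. Under the Strong Exponential Time Hypothesis, no algorithm polynomial in the input size has a smaller one.

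## I. Introduction

In gas mapping, surveillance and target tracking, a mobile sensor is steered so as to reduce uncertainty. For linear Gaussian models, this Active Information Acquisition (AIA) problem amounts to deterministic control of a filter covariance [2]. Its search tree grows exponentially with the horizon. Reduced Value Iteration (RVI) [2], [3] removes nearly redundant nodes and bounds the resulting loss. Other methods sample the tree [4] or place a mesh on the covariances [5].

Wakulicz, Kong and Sukkarieh [1] carried RVI over to targets whose disturbances have no statistical model. However, their analysis leaves three gaps. Their bounds divide by an eigenvalue that is zero whenever an unknown input is present (Section III-A). They pose a joint state and input cost but optimize only its state part. Finally, like the bound of [2], their bounds do not say how many nodes a given accuracy requires.

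This paper addresses these gaps in fixed dimension, under the rank condition of Section II and Assumptions 1–3. Firstly, we modify the pruning step and prove a finite suboptimality bound for the state, input and joint costs, together with a bound on the number of nodes (Theorem 1). Unknown inputs lower the exponent of this number, and tracking only the input can lower it further. Secondly, for the sensors described in the abstract, we show that each exponent is optimal among deterministic rules that do not look ahead (Theorem 2). Finally, for the state and joint costs, and for the input cost when $n_d\ge m$, we prove a matching lower bound on running time (Theorem 3). It is conditional on the Strong Exponential Time Hypothesis (SETH). The results on the state cost include the Kalman filter case $n_d=0$.

Several tools come from earlier work. Projecting out the unknown input is the descriptor viewpoint of [7]. Exponents equal to half a dimension go back to the approximation of convex bodies [8], [9], and we use the fast construction of [10]. Gaubert, McEneaney and Qu [11] found such exponents for max-plus approximation of value functions; theirs is the closest precedent for Theorem 2. Theorem 3 borrows the use of average-free sets [14] from the Subset Sum reduction of Abboud, Bringmann, Hermelin and Shabtay [13]. The additional difficulty here is that covariance updates do not commute.

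## II. Preliminaries and Problem Formulation

### A. Preliminaries of filtering under unknown inputs

The sensor, target and observation models are those of [1]:

$$x_{k+1}=f(x_k,u_k),\qquad y_{k+1}=A_ky_k+G_kd_k+w_k,\qquad z_k=C_k(x_k)y_k+v_k .$$

The sensor state lies in a metric space $(\mathcal X,d_{\mathcal X})$, and the control set $\mathcal U$ is finite. The input $d_k\in\mathbf R^{n_d}$ is arbitrary. The noises are independent, centred and Gaussian, with covariances $Q_k\succ0$ and $R_k(x_k)\succ0$. Write $H_k=C_k^TR_k^{-1}C_k$. We assume $m=n_y-n_d\ge1$. We also assume the rank condition $\operatorname{rank}C_k(x)G_{k-1}=n_d$ for all $k,x$, which the unbiased filter of [6] requires.

Let $X_k=A_{k-1}\Sigma_{k-1}A_{k-1}^T+Q_{k-1}$ and abbreviate $G=G_{k-1}$. The input and state error covariances of that filter are given by (see [6] and [1, proof of Lemma 9])

$$\Sigma^d_{k-1}=\big(G^TC_k^T(C_kX_kC_k^T+R_k)^{-1}C_kG\big)^{-1},\tag{1}$$

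$$\Sigma_k^{-1}=H_k+X_k^{-1}-X_k^{-1}G(G^TX_k^{-1}G)^{-1}G^TX_k^{-1}.$$

Choose $E_k\in\mathbf R^{m\times n_y}$ with orthonormal rows and $E_kG=0$. The ranges of $X_k^{-1/2}G$ and $X_k^{1/2}E_k^T$ are orthogonal complements, so their projectors sum to $I$. Hence

$$\Sigma_k=\big(H_k(x_k)+E_k^TP_k^{-1}E_k\big)^{-1},\qquad P_k:=E_kX_kE_k^T.\tag{2}$$

A node of the search tree is therefore described by $(x_k,P_k)$, where $P_k$ is only $m\times m$.

### B. Problem Formulation

Given $x_0$, $\Sigma_0\succeq0$ and $N\ge2$, we minimize one of the following costs over $\mathcal U^N$. The last two require $n_d\ge1$.

| Task | Cost $J$ | $n_J$ | Rank $r$ |
|---|---|---|---|
| State | $\log\det\Sigma_N$ | $n_y$ | $m$ |
| Input | $\log\det\Sigma^d_{N-1}$ | $n_d$ | $\min\{n_d,m\}$ |
| Joint | the sum of the two | $n_y+n_d$ | $m$ |

The minimum is $J^*$, and a plan is *$\gamma$-optimal* if $J\le J^*+\gamma$. Set

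$$D=\frac{m(m+1)}2,\qquad \nu_r=\frac12\Big(rm-\binom r2-1\Big),\qquad\text{so that}\quad \nu_m=\frac{(m-1)(m+2)}4 .$$

Dimensions are fixed, and implied constants may depend on them. An unmarked matrix norm is the spectral norm.

**Definition 1.** Let $\mathcal P$ be a finite set of symmetric $m\times m$ matrices. A subset $\mathcal K$ is an *$(r,\eta)$-cover* of $\mathcal P$ if, for every $W\succeq0$ of rank at most $r$,

$$\min_{P\in\mathcal K}\operatorname{tr}(WP)\le\min_{P\in\mathcal P}\operatorname{tr}(WP)+\eta\operatorname{tr}W .$$

For $r=m$, the minimax theorem shows that this is $\eta$-algebraic redundancy [3] of every discarded matrix. For $r=1$, it is the notion of redundancy used in switched linear quadratic control [12].

The algorithm uses a tolerance $\epsilon$, a partition of $\mathcal X$ into *cells* of diameter at most $\delta$, and the constants $q,\beta$ of Assumption 3 below. It also partitions the symmetric matrices into *boxes*, in which each entry ranges over an interval of length $q/m$. Every matrix in a box is within $q/2$ of the centre of the box.

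**Algorithm 1: RVI with rank-$r$ pruning.**

1. Start from the root $(x_0,\Sigma_0)$.
2. For $k=1,\dots,N-1$:
   - generate all children $(x_k,P_k)$ of the nodes kept at level $k-1$;
   - discard those with $P_k\not\preceq2\beta I$;
   - group the others by the cell of $x_k$ and the box of $P_k$;
   - compute an $(r,\epsilon q)$-cover of each group by Lemma 2, and keep one node for each matrix in the cover.
3. Generate all children at level $N$, and return the control sequence of one with least $J$.

## III. Suboptimality and Complexity Bounds for State and Unknown Disturbance Tracking

Stars denote quantities along one optimal trajectory for the chosen cost.

**Assumption 1** [2]. $d_{\mathcal X}(f(x,u),f(x',u))\le L_f\,d_{\mathcal X}(x,x')$ for all $x,x',u$.

**Assumption 2** [2]. $H_k(x)\preceq(1+L_md_{\mathcal X}(x,x'))H_k(x')$ for all $x,x',k$.

**Assumption 3.** Constants $0<q\le\beta$ are known such that $Q_k\succeq qI$ for all $k$, and $P_k^*\preceq\beta I$ for $1\le k<N$. We write $\kappa=\beta/q$.

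Assumption 2 appears in [1, Lemma 9] as a consequence of the continuity assumption made there. A peak error bound $\Sigma^*_k\preceq\beta^*I$ for $k\ge0$, of the kind used in [1], allows $\beta=\max_k(\|A_k\|^2\beta^*+\|Q_k\|)$. Other trajectories need not obey any bound. Unlike the algorithm of [1], ours takes $\beta$ as an input.

### A. Suboptimality and size of the pruned tree

The first lemma compares an arbitrary trajectory with the optimal one through congruences. These preserve the low rank of the input cost.

**Lemma 1.** There are matrices $T_k\in\mathbf R^{n_y\times m}$ and $T_k^d\in\mathbf R^{n_d\times n_y}$, depending only on the optimal trajectory, with the following property. If $c>0$ and a trajectory satisfies $H_k(x_k)\succeq H_k(x_k^*)/c$ at time $k$, then

$$\Sigma_k-c\Sigma_k^*\preceq T_k(P_k-cP_k^*)T_k^T,\qquad \Sigma^d_{k-1}-c\Sigma^{d*}_{k-1}\preceq T_k^d(X_k-cX_k^*)(T_k^d)^T .$$

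**Lemma 2.** Let $0<\epsilon\le1$. Every finite set $\mathcal P$ contained in one box has an $(r,\epsilon q)$-cover of size $O(\epsilon^{-\nu_r})$. Such a cover can be found in $O(|\mathcal P|\epsilon^{-\nu_r})$ operations. If $r=m$, then $O(|\mathcal P|\epsilon^{-\alpha})$ operations suffice, for any fixed $\alpha>0$.

We count real arithmetic operations, as in [10]. Evaluating $f$, evaluating $H_k$, and locating a cell or box each have unit cost.

**Theorem 1.** Let Assumptions 1–3 hold. Suppose that $0<\epsilon\le1$ and $\Delta:=L_m\delta\sum_{i=0}^{N-1}L_f^i\le1$. For each of the three costs, Algorithm 1 returns a plan with

$$0\le J-J^*\le n_J\log\big(1+\max\{\epsilon,\Delta\}\big).\tag{3}$$

At each level $k<N$ it keeps $O(\kappa^D\epsilon^{-\nu_r})$ nodes per cell.

For $\delta=0$, neither bound depends on $N$ once $\kappa$ is given.

By comparison, Theorems 1 and 2 of [1] divide by $\underline\lambda_Q$, the least eigenvalue of $\widetilde F_kQ_{k-1}\widetilde F_k^T$. There

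$$\widetilde F_k=-(I-K_kC_k)(I-G_{k-1}M_kC_k),$$

and $K_k,M_k$ are the filter gains. Unbiasedness requires $M_kC_kG_{k-1}=I$, so $\widetilde F_kG_{k-1}=0$. Thus $\underline\lambda_Q=0$ whenever $n_d\ge1$. The reduced matrix avoids this problem because $P_k\succeq qI$. In addition, the product $\prod_{j=1}^{N-1}(1+L_m\delta\sum_{i=1}^{j}L_f^i)$ in the bounds of [1], [2] is replaced by one factor inside a logarithm.

To count cells too, call a sensor *modal* if $\mathcal X=\mathcal M\times[-1,1]^{n_x}$ with $\mathcal M$ finite, and $L_f\le1$. Two states in the same mode, at positions $p,p'$, have distance $\|p-p'\|_\infty$. States in different modes have distance $2$. The case $n_x=0$ is motion on a finite graph.

**Corollary 1.** Consider a modal sensor under Assumptions 1–3, with $L_m\ge1$, and let $0<\gamma\le1$. A $\gamma$-optimal plan can be found while keeping at most

$$n_\gamma=O\big(\kappa^D(NL_m)^{n_x}\,\gamma^{-n_x-\nu_r}\big)$$

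nodes per mode at each level $k<N$. The operation count is $O(N|\mathcal M||\mathcal U|n_\gamma\gamma^{-\alpha})$ for any fixed $\alpha>0$ if $r=m$. It is $O(N|\mathcal M||\mathcal U|n_\gamma\gamma^{-\nu_r})$ otherwise.

### B. A matching lower bound on the number of nodes

Our lower bounds hold for well-conditioned models. Call an instance *regular* if:

- the sensor is modal and the models are time invariant;
- $Q=C=I$ and $\frac14I\preceq H\preceq I$;
- Assumptions 1–3 hold with $L_f=1$, $L_m=2$, $q=1$ and $\beta=5$.

A pruning rule is *forward* if its choice at level $k$ does not use the observation model at sensor states reachable only after time $k$. Algorithm 1 and the RVI algorithms of [1], [2] use forward rules.

**Theorem 2.** Fix $n_x\ge0$, $n_y>n_d\ge0$ and one of the costs, and let $\gamma>0$ be sufficiently small. Suppose a deterministic forward rule retains a $\gamma$-optimal plan on every regular instance with $N=4$. Then, on some such instance, it keeps $\Omega(\gamma^{-n_x-\nu_r})$ nodes in a single mode at level $2$.

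The exponent of $n_\gamma$ is therefore optimal for all three costs, without any complexity hypothesis.

### C. A matching lower bound on the running time

Theorem 2 leaves room for methods that look ahead or build no tree. To treat them, we first show that a sensor can make the filter multiply matrices.

**Lemma 3.** Let $r=m$ and $M\ge1$. There are constants $\varrho,c_1,c_2>0$ and $J_0$, depending only on $M$, the dimensions and the choice of cost, with the following property.

Let $\mathcal L_1,\dots,\mathcal L_M$ be nonempty finite lists of pairs $(g,\bar p)$. Here $g$ is a symmetric $m\times m$ matrix with $\det g=1$ and $\|g-I\|\le\varrho$, and $\bar p\in\mathbf R^{n_x}$ has $\|\bar p\|_\infty\le\varrho$. Then there is a regular instance, with $N\le4M+1$ and $O(\sum_t|\mathcal L_t|)$ modes and controls, whose trajectories correspond to the choices of one pair $(g_t,\bar p_t)$ from each list. Their costs satisfy

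$$c_1\mathcal E\le J-J_0\le c_2\mathcal E,\qquad \mathcal E=\big\|\tfrac12\log(g_M\cdots g_1g_1\cdots g_M)\big\|_F^2+\Big\|\sum_t\bar p_t\Big\|_\infty .\tag{4}$$

The data of the instance are fixed rational functions of the list entries.

Next we cancel the nonlinear terms in this product. Let $\mathcal V$ be the space of traceless symmetric $m\times m$ matrices, which has dimension $2\nu_m$. Its coordinates are the entries on and above the diagonal, except the last diagonal entry.

For small $Z\in\mathcal V$, let $g(Z)$ be $I+Z$ with its last diagonal entry adjusted to make the determinant $1$. This map is rational, and $g(Z)=I+Z+O(\|Z\|^2)$. With $g_t=g(Z_t)$, define

$$\Psi(Z_1,\dots,Z_M)=\tfrac12\log(g_M\cdots g_1g_1\cdots g_M)\in\mathcal V .$$

The map $\Psi$ is analytic near $0$, has rational Taylor coefficients, and has linear part $\sum_tZ_t$.

Fix an integer $h\ge3$, and put $L=h(h+1)/2$ and $M=\binom Lh$. Let $\mathcal T_1,\dots,\mathcal T_M$ be the $h$-element subsets of $\{1,\dots,L\}$. Each $j$ belongs to $\lambda+1:=\binom{L-1}{h-1}$ of them. Put $c_{tj}=-\lambda$ for the first such $t$, put $c_{tj}=1$ for the others, and put $c_{tj}=0$ if $j\notin\mathcal T_t$.

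Take variables $\zeta_1,\dots,\zeta_L\in\mathcal V$, and give each coordinate of $\zeta_j$ the *weight* $j$. The weight of a monomial is the sum of the weights of its factors.

**Lemma 4.** There are $\mathcal V$-valued polynomials $Z_1(\zeta),\dots,Z_M(\zeta)$ with rational coefficients such that:

1. $Z_t$ depends only on $(\zeta_j)_{j\in\mathcal T_t}$, vanishes at $0$, and has linear part $\sum_jc_{tj}\zeta_j$;
2. the Taylor series of $\Psi(Z_1(\zeta),\dots,Z_M(\zeta))$ has no monomial of weight at most $L$.

Each correction involves only about $\sqrt{2L}$ of the $L$ variables. This keeps the instances in the reduction small.

SETH [15] asserts that for each $\theta>0$ there is a $K$ such that $K$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\theta)n})$. Below, an instance is given by rational tables of total bit length $\mathsf s$. The tables list the next mode and the displacement for each mode and control. They also give $H$ in each mode as an affine function of $\|p\|_\infty$.

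**Theorem 3.** Fix the dimensions and a cost with $r=m$, and suppose $\mu:=n_x+\nu_m>0$. Under SETH, no algorithm finds $\gamma$-optimal plans for all such regular instances in time

$$F(N)\,\mathsf s^{\,a}\,\gamma^{-(\mu-\theta)},$$

for any function $F$ and any constants $a\ge1$ and $0<\theta\le\mu$.

This matches the exponent $\mu+\alpha$ of Corollary 1. Theorem 3 refers to ordinary machines with rational input, whereas the corollary counts real arithmetic operations.

## IV. Illustrative Examples

The table lists the exponent of $1/\epsilon$ in the number of nodes per cell. The second column counts the points of an $\epsilon$-mesh on the full covariance $\Sigma_k$. The last two columns are the optimal exponents of Theorems 1 and 2.

| $(n_y,n_d)$ | Mesh on $\Sigma_k$ | State or joint | Input |
|---|---|---|---|
| $(4,0)$ | 10 | 4.5 | n/a |
| $(4,1)$ | 10 | 2.5 | 1 |
| $(4,2)$ | 10 | 1 | 1 |
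| $(6,1)$ | 21 | 7 | 2 |
| $(6,2)$ | 21 | 4.5 | 3 |
| $(6,3)$ | 21 | 2.5 | 2.5 |

The planar target with unknown accelerations in [1] has $(n_y,n_d)=(4,2)$. Under our assumptions and at fixed $\kappa$, $O(1/\epsilon)$ nodes per cell suffice for its joint cost.

For a single unknown input and motion on a graph, the input cost can be optimized with time exponent $2\nu_1=m-1$. Under SETH, the state cost needs exponent $(m-1)(m+2)/4$, which is larger for every $m\ge3$.

## V. Conclusion and Discussions

Unknown inputs reduce the matrix that a planner must store to size $m\times m$, and the input cost tests this matrix only in directions of rank at most $n_d$. Under Assumptions 1–3, these facts determine the optimal accuracy exponent of deterministic forward pruning for modal sensors. When $r=m$, they also determine the time exponent under SETH.

For input tracking with $n_d<m$, we have determined the number of nodes but not the optimal running time. We have also made no attempt to optimize the dependence on $\kappa$ or $N$.

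## VI. Appendix A: Proofs for Main Results

### A. Proofs of the lemmas in Section III-A

*Proof of Lemma 1.* Drop the time index. Write (2) as $\rho(P,H)$ and (1) as $\rho^d(X,H)$. The latter notation is justified by the identity

$$C^T(CXC^T+R)^{-1}C=X^{-1}-X^{-1}(X^{-1}+H)^{-1}X^{-1}.$$

These formulas show that both maps are nonincreasing in $H$. They also give $\rho(P,H/c)=c\rho(P/c,H)$, and likewise for $\rho^d$. Hence

$$\Sigma\preceq c\rho(P/c,H^*),\qquad \Sigma^d\preceq c\rho^d(X/c,H^*).$$

Let $F$ have full column rank, let $V,V^*\succ0$, and put $\Lambda=(F^TV^{*-1}F)^{-1}F^TV^{*-1}$. Since $\Lambda F=I$, the Gauss–Markov inequality gives

$$(F^TV^{-1}F)^{-1}\preceq\Lambda V\Lambda^T=(F^TV^{*-1}F)^{-1}+\Lambda(V-V^*)\Lambda^T .$$

For the state, take $F=\binom{E}{C^*}$, $V=\operatorname{diag}(P/c,R^*)$ and $V^*=\operatorname{diag}(P^*,R^*)$. The rank condition makes $F$ injective, because $\ker E=\operatorname{range}G$. Let $T$ consist of the first $m$ columns of $\Lambda$.

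For the input, take $F=C^*G$, $V=C^*(X/c)C^{*T}+R^*$ and $V^*=C^*X^*C^{*T}+R^*$, and let $T^d=\Lambda C^*$. Multiplying each resulting inequality by $c$ proves the claims. ∎

*Proof of Lemma 2.* We adapt the nearest-point construction of [8], [9] to quadratic forms. Let $\mathcal B$ be the space of $m\times r$ matrices that vanish above the diagonal, with the Frobenius inner product. Its dimension is $2\nu_r+1$. By QR factorization, every $W\succeq0$ of rank at most $r$ equals $BB^T$ for some $B\in\mathcal B$.

Let $P^0$ be the centre of the box. Define a self-adjoint operator $\mathcal A_P$ on $\mathcal B$ by

$$\langle B,\mathcal A_PB\rangle=\operatorname{tr}\Big(B^T\big(\tfrac32I-(P-P^0)/q\big)B\Big).$$

Then $I\preceq\mathcal A_P\preceq2I$. Put $\phi_P(\Theta)=\langle\Theta,\mathcal A_P^{-1}\Theta\rangle$. Expanding the square gives

$$\phi_P(\Theta)=2\langle\Theta,B\rangle-\langle B,\mathcal A_PB\rangle+\phi_P(\Theta-\mathcal A_PB).\tag{5}$$

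Take a $(\sqrt\epsilon/2)$-net of the unit sphere of $\mathcal B$ with $O(\epsilon^{-\nu_r})$ points, for example by normalizing a grid on the faces of a cube. For each net point $\Theta$, keep a matrix $P\in\mathcal P$ that minimizes $\phi_P(\Theta)$. This has the stated size and cost.

Now fix $W=BB^T\ne0$ and $\tilde P\in\mathcal P$. Since $\|\mathcal A_{\tilde P}B\|_F\le2\|B\|_F$, some positive multiple $\Theta$ of a net point satisfies $\|\Theta-\mathcal A_{\tilde P}B\|_F\le\sqrt\epsilon\|B\|_F$. By homogeneity, the matrix $P$ kept for that net point has $\phi_P(\Theta)\le\phi_{\tilde P}(\Theta)$. Applying (5) to both sides gives

$$q^{-1}\operatorname{tr}W(P-\tilde P)=\langle B,(\mathcal A_{\tilde P}-\mathcal A_P)B\rangle\le\phi_{\tilde P}(\Theta-\mathcal A_{\tilde P}B)\le\epsilon\operatorname{tr}W .$$

The kept matrices therefore form a cover.

It remains to speed up the case $r=m$. For $m=1$, the above takes linear time. For $m\ge2$ we use [10, Theorem 1.1]:

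> Given $n$ points in $\mathbf R^D$, with $D\ge3$ fixed, one can select $O(\epsilon^{-(D-1)/2})$ of them whose width in every direction is at least $1-\epsilon$ times that of the whole set. This takes time $O(n\log\frac1\epsilon+\epsilon^{-(D-1)/2-\alpha})$, for any fixed $\alpha>0$.

We may assume $\epsilon\le\frac12$. Here $(D-1)/2=\nu_m$. For $W\succeq0$, the values $\operatorname{tr}(WP)$ on a box lie in an interval of length $q\operatorname{tr}W$. The selected points thus form an $(m,\epsilon q)$-cover. If $|\mathcal P|\le\epsilon^{-\nu_m}$, we keep all of $\mathcal P$. Otherwise the quoted time is $O(|\mathcal P|\epsilon^{-\alpha})$. ∎

### B. Proof of Theorem 1 and Corollary 1

Only $O(\kappa^D)$ boxes meet $\{0\preceq P\preceq2\beta I\}$, so Lemma 2 gives the number of nodes.

Call a node at level $k$ *near* if $d_{\mathcal X}(x_k,x_k^*)\le\delta\sum_{i=0}^{k-1}L_f^i$. By Assumption 2, Lemma 1 applies to a near node with any constant $c'\ge1+\Delta$. Also,

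$$X_{k+1}-c'X_{k+1}^*=A_k(\Sigma_k-c'\Sigma_k^*)A_k^T-(c'-1)Q_k .\tag{6}$$

Put $\Phi_k=E_{k+1}A_kT_k$. Every child $\tilde P_{k+1}$ of a near node then satisfies

$$\tilde P_{k+1}-c'P_{k+1}^*\preceq\Phi_k(P_k-c'P_k^*)\Phi_k^T-(c'-1)qI .\tag{7}$$

Define $U^y=T_NE_NA_{N-1}T_{N-1}$ and $U^d=T_N^dA_{N-1}T_{N-1}$. According to the cost, let $W_{N-1}$ be

$$(U^y)^T(\Sigma_N^*)^{-1}U^y,\qquad (U^d)^T(\Sigma_{N-1}^{d*})^{-1}U^d,\qquad\text{or their sum.}$$

For $k<N-1$, put $W_k=\Phi_k^TW_{k+1}\Phi_k$. Each $W_k$ is a positive semidefinite $m\times m$ matrix. Its rank is at most $r$; for the input cost this holds because $U^d$ has $n_d$ rows.

Let $c=1+\max\{\epsilon,\Delta\}$. We claim that each level $1\le k<N$ contains a kept near node with

$$P_k\preceq2P_k^*,\qquad\operatorname{tr}W_k(P_k-cP_k^*)\le0 .\tag{8}$$

Apply $u^*_{k-1}$ to the node obtained at level $k-1$, or to the root if $k=1$. The child $(\tilde x,\tilde P)$ has $d_{\mathcal X}(\tilde x,x_k^*)\le\delta\sum_{i=1}^{k-1}L_f^i$, and

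$$\tilde P\preceq2P_k^*-qI,\qquad\operatorname{tr}W_k(\tilde P-cP_k^*)\le-(c-1)q\operatorname{tr}W_k .$$

For $k=1$, these inequalities follow from $\tilde P=P_1^*\succeq qI$. For $k>1$, they follow from (7), used with $c'=2$ and $c'=c$, and from (8) at level $k-1$.

In particular $\tilde P\preceq2\beta I$, so the child enters a group. That group keeps a node $(x,P)$ with

$$\operatorname{tr}W_k(P-\tilde P)\le\epsilon q\operatorname{tr}W_k,\qquad\|P-\tilde P\|\le q,\qquad d_{\mathcal X}(x,\tilde x)\le\delta .$$

This node is near and satisfies (8), which proves the claim.

Finally, apply $u^*_{N-1}$ to the node at level $N-1$. The resulting leaf is near. Write $\Xi=P_{N-1}-cP^*_{N-1}$. Lemma 1 and (6) give

$$\Sigma_N-c\Sigma_N^*\preceq U^y\Xi(U^y)^T,\qquad\Sigma^d_{N-1}-c\Sigma_{N-1}^{d*}\preceq U^d\Xi(U^d)^T .$$

By concavity, $\log\det$ lies below its tangents at $c\Sigma^*_N$ and $c\Sigma^{d*}_{N-1}$. The cost of the leaf is therefore at most

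$$J^*+n_J\log c+c^{-1}\operatorname{tr}(W_{N-1}\Xi)\le J^*+n_J\log c .$$

This proves (3).

For the corollary, take $\epsilon=\gamma/n_J$ and $\delta=\epsilon/(NL_m)$. Then $\Delta\le\epsilon$, and each mode splits into $\lceil2/\delta\rceil^{n_x}$ cells. Each level generates at most $|\mathcal M||\mathcal U|n_\gamma$ children, and Lemma 2 bounds the work per child. ∎

### C. Proof of Theorem 2

**The target.** Both lower bounds use blocks of sizes $m$ and $n_d$, with

$$A=\begin{pmatrix}I&0\\ \Pi&0\end{pmatrix},\quad G=\begin{pmatrix}0\\ I\end{pmatrix},\quad Q=C=I,\quad H=\operatorname{diag}(\bar H,I),\quad\Sigma_0=\operatorname{diag}(\bar\Sigma_0,I).$$

For the state and joint costs, $\Pi=0$. For the input cost, $\Pi$ has $I_r$ in its top left corner and zeros elsewhere. By (2), $\Sigma_k=\operatorname{diag}(\bar\Sigma_k,I)$, where

$$P_k=\bar\Sigma_{k-1}+I,\qquad\bar\Sigma_k^{-1}=P_k^{-1}+\bar H_k .\tag{9}$$

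Formula (1) is now a Schur complement of $X_N+R_N$. It equals $2I$ when $\Pi=0$, so the joint and state costs differ by a constant. When $\bar H_N=\frac12I$, it equals

$$\Sigma^d_{N-1}=2I+\Pi\big(\bar\Sigma_{N-1}^{-1}+\tfrac13I\big)^{-1}\Pi^T.\tag{10}$$

The sensor starts at position $0$. Its mode and control determine the next mode and a displacement, and the position is clipped to the cube. Thus $L_f=1$. Unspecified displacements are zero, unspecified $\bar H$ equal $\frac12I$, and the last mode is absorbing.

We will always have $\bar\Sigma_0\preceq4I$ and $\frac14I\preceq\bar H\preceq I$, with $\bar H$ being $\frac14$-Lipschitz within each mode. These conditions give $P_k\preceq5I$ and allow $L_m=2$. The instances are therefore regular.

**Gradients of the cost.** Take $N=4$, $\bar\Sigma_0=I$ and $\bar H_2=\bar H_4=\frac12I$. By (9), the map $\bar H_1\mapsto P_3$ is a local diffeomorphism sending $\frac12I$ to $2I$. The cost is a smooth function $\mathcal J(P,H')$ of $P=P_3$ and $H'=\bar H_3$.

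For the state and joint costs,

$$\nabla_P\mathcal J=2P^{-1}S^2(S+I)^{-1}(S+3I)^{-1}P^{-1},\qquad S=(P^{-1}+H')^{-1}.$$

For the input cost,

$$\nabla_P\mathcal J=P^{-1}S\Pi^T(2I+\Pi S\Pi^T)^{-1}\Pi SP^{-1},\qquad S=(P^{-1}+H'+\tfrac13I)^{-1}.$$

In either case the gradient lies in the manifold $\mathcal R$ of positive semidefinite matrices of rank $r$, which has dimension $2\nu_r+1$.

We claim that $H'\mapsto\nabla_P\mathcal J(2I,H')$ is a submersion into $\mathcal R$ at $H'=\frac12I$. At that point, $H'\mapsto S$ is a local diffeomorphism and $S$ is a scalar matrix.

In the first case, the claim holds because $s^2/((s+1)(s+3))$ has positive derivative at $s=1$.

In the second case, partition matrices after row and column $r$. The blocks $(W_{11},W_{21})$ are local coordinates on $\mathcal R$. For the gradient they equal

$$\tfrac14S_{11}^2(2I+S_{11})^{-1},\qquad\tfrac14S_{21}S_{11}(2I+S_{11})^{-1}.$$

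Their derivative with respect to $(S_{11},S_{21})$ at $S=\frac34I$ is block diagonal and invertible. This proves the claim.

Let $W_0=\nabla_P\mathcal J(2I,\frac12I)$. By the implicit function theorem, for every $P$ near $2I$ and every $W\in\mathcal R$ near $W_0$, there is an $H'$ with $\|H'-\frac12I\|\le\frac18$ and $\nabla_P\mathcal J(P,H')=W$.

**Nodes that cannot be discarded.** Let $\mathcal W$ be a small neighbourhood of $W_0$ in $\{W\in\mathcal R:\|W\|_F=\|W_0\|_F\}$. It is a manifold of dimension $2\nu_r$.

For a small constant $s>0$, put $P_W=2I-sW$, and choose $H'_W$ as above with $\nabla_P\mathcal J(P_W,H'_W)=W$. For $W,W'\in\mathcal W$, equality of norms gives $\langle W,W-W'\rangle=\frac12\|W-W'\|_F^2$. By Taylor's theorem,

$$\mathcal J(P_{W'},H'_W)-\mathcal J(P_W,H'_W)\ge\big(\tfrac s2-O(s^2)\big)\|W-W'\|_F^2\ge\tfrac s4\|W-W'\|_F^2 .$$

Moreover, $\frac d{dt}\mathcal J(P,H'-tI)>0$, because $S$ has derivative $S^2\succ0$. By compactness, this derivative is at least some $c_0>0$ for the matrices considered and $0\le t\le\frac18$.

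Choose $\Omega(\gamma^{-\nu_r})$ points of $\mathcal W$ at mutual distances greater than $2\sqrt{\gamma/s}$. Choose $\Omega(\gamma^{-n_x})$ positions at mutual distances greater than $16\gamma/c_0$.

The first control selects a pair $(W',p')$ from these two sets. It moves the sensor to $p'$, in a mode whose $\bar H_1$ yields $P_3=P_{W'}$. For small $s$, this $\bar H_1$ is close to $\frac12I$. All trajectories then pass through three common modes, at times $2$, $3$ and $4$.

For each pair $(W,p)$, define an instance by setting

$$\bar H_3(p')=H'_W-\tfrac1{16}\|p'-p\|_\infty I .$$

In that instance, every choice other than $(W,p)$ costs more than $\gamma$ above the cost of $(W,p)$. The instances differ only in the observation model at time $3$, so a forward rule keeps the same nodes at level $2$ in all of them. It must therefore keep every pair. ∎

### D. Proofs of the lemmas in Section III-C

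*Proof of Lemma 3.* Use the target above with $\bar\Sigma_0=\frac52I$, and hub modes $o_0,\dots,o_M$. At $o_{t-1}$, the control selects $(g_t,\bar p_t)\in\mathcal L_t$; surplus controls repeat an entry. The sensor moves by $\bar p_t$, passes through three modes belonging to this entry, and reaches $o_t$ at time $4t$. For $\varrho\le1/M$, no clipping occurs.

Define $a_0=2I$ and

$$a_{4t-3}=6g_t(4g_t-I)^{-1},\qquad a_{4t-2}=\tfrac23(4g_t-I),\qquad a_{4t-1}=a_{4t}=2I .$$

Set $\bar H_k=a_k+a_{k-1}^{-1}-2I$. This matrix depends only on the current mode, and it equals $\frac12I$ when $g_t=I$. In the hub $o_M$, subtract a further $\frac14\|p\|_\infty I$. For small $\varrho$, the instance is regular.

Take $N=4M$ for the state and joint costs. For the input cost, append one more step with $\bar H=\frac12I$.

First ignore the position term. By (9), the matrices $S_k=I+\bar\Sigma_k^{-1}$ satisfy

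$$S_{k+1}=2I+\bar H_{k+1}-S_k^{-1}=a_{k+1}+a_k^{-1}-S_k^{-1}.$$

The identity $(a-V^{-1})^{-1}=a^{-1}+(aVa-a)^{-1}$ gives, by induction,

$$S_k=a_k-V_k^{-1},\qquad V_{k+1}=a_kV_ka_k-a_k,\qquad V_0=\tfrac53I .$$

When all $g_t=I$, we have $V_k=(4^k+\frac23)I$. Hence all the inverses exist for small $\varrho$.

Write $V_k=U_k+\frac23I$, so that $U_0=I$. A step with $a_k=2I$ sends $U$ to $4U$. The matrices $a_{4t-3}$ and $a_{4t-2}$ commute and have product $4g_t$. Their two steps therefore send $V$ to

$$16g_tVg_t-(4g_t+I)a_{4t-2}=16g_tVg_t-\tfrac23(16g_t^2-I)=16g_tUg_t+\tfrac23I .$$

It follows that $U_{4M}=256^MY$, where $Y=g_M\cdots g_1g_1\cdots g_M$.

Let $e^{\ell_1},\dots,e^{\ell_m}$ be the eigenvalues of $Y$. Then $\sum_i\ell_i=0$, and $|\ell_i|\le1$ for small $\varrho$. With the position term restored, the eigenvalues of $\bar\Sigma_{4M}^{-1}$ are

$$\sigma_i=1-\big(256^Me^{\ell_i}+\tfrac23\big)^{-1}-\tfrac14\|p\|_\infty\in[\tfrac14,1],\qquad p=\sum_t\bar p_t .$$

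Up to a constant, $J=\sum_i\varphi(\sigma_i)$. For the state and joint costs, $\varphi(\sigma)=-\log\sigma$. For the input cost, (10) and $r=m$ give $\varphi(\sigma)=\log(2+(\sigma+\frac13)^{-1})$.

In both cases, $-\varphi'$ lies between positive constants on $[\frac14,1]$. The position term therefore adds between two positive constant multiples of $\|p\|_\infty$.

At $p=0$, with $\xi=256^Me^{\ell}$, the summands in the two cases are

$$\log\frac{\xi+2/3}{\xi-1/3}\qquad\text{and}\qquad\log\frac{11\xi+4/3}{4\xi-1/3}.$$

Since $\frac{d^2}{d\ell^2}\log(\xi+b)=b\xi/(\xi+b)^2$, both have positive second derivative for $\ell\in[-1,1]$. Expand at $\ell=0$. The linear terms cancel because $\sum_i\ell_i=0$. The remainder lies between positive constant multiples of $\sum_i\ell_i^2=\|\log Y\|_F^2$. This proves (4). ∎

*Proof of Lemma 4.* Start with $Z_t=\sum_jc_{tj}\zeta_j$. Since $\sum_tc_{tj}=0$, the composite series has no linear term.

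For $i=2,\dots,L$ in turn, consider its terms of degree $i$ and weight at most $L$. Each involves at most $h$ of the $\zeta_j$, because $1+\dots+(h+1)>L$. Subtract each such term from one $Z_t$ whose set $\mathcal T_t$ contains the indices involved.

The linear part of $\Psi$ is $\sum_tZ_t$, so these terms cancel. The nonlinear part of $\Psi$ changes only in degrees above $i$, since all $Z_t$ vanish at $0$. A monomial of weight at most $L$ has degree at most $L$, so none remains at the end. ∎

### E. Proof of Theorem 3

Suppose that such an algorithm exists. Fix $K$, and take $h\ge\max\{K,3\}$, with $L,M,\lambda$ as in Section III-C. Constants below may depend on $h$ but not on $n$.

Split the $n$ variables of a $K$-SAT formula into $L$ blocks of size at most $\lceil n/L\rceil$. Every clause lies within the blocks indexed by some $\mathcal T_t$.

**Encoding a block.** We use Behrend's construction [14]. Let $b$ be the least positive integer with

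$$(b^{L-2}/L)^{2\mu}\ge2^{\lceil n/L\rceil}.$$

Some sphere about the origin contains at least $b^{L-2}/L$ points of $\{0,\dots,b-1\}^L$. Read these points as integers in base $\lambda b$, and call the resulting set $\mathcal D$.

An equation $i_1+\dots+i_\lambda=\lambda i_0$ in $\mathcal D$ involves no carries, so it holds for the digit vectors. Strict convexity of the ball then forces $i_0=i_1=\dots=i_\lambda$.

Let $\Gamma$ be a large integer constant, and put $\tau=1/(\Gamma(\lambda b)^L)$. Give the assignments of each block distinct codewords

$$(\omega,\pi,\pi')\in(\Gamma\tau\mathcal D)^{2\mu}\subset[0,1]^{2\mu},\qquad\omega\in\mathcal V,\quad\pi,\pi'\in\mathbf R^{n_x}.$$

We will use the following consequence of the construction.

(∗) Fix $j$, and take numbers $\xi^t\in\Gamma\tau\mathcal D$ for the indices $t$ with $j\in\mathcal T_t$. The sum $\sum_tc_{tj}\xi^t$ is zero if these numbers all agree. Otherwise its absolute value is at least $\Gamma\tau$.

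**The instance.** For each $t$, enumerate the assignments of the blocks in $\mathcal T_t$ that satisfy every clause lying within those blocks. For an assignment with codewords $(\omega_j,\pi_j,\pi'_j)$, put into $\mathcal L_t$ the pair

$$g\Big(Z_t\big((\tau^j\omega_j)_{j\in\mathcal T_t}\big)\Big),\qquad\sum_{j\in\mathcal T_t}c_{tj}\big(\tau^{2j-1}\pi_j+\tau^{2j}\pi_j'\big).$$

If a list is empty, the formula is unsatisfiable. Otherwise, for large $n$, the number $\tau$ is small enough for Lemma 3 to apply.

A plan chooses a copy $(\omega_j^t,\pi_j^t,\pi_j'^t)$ of block $j$ for every $t$ with $j\in\mathcal T_t$. Call the plan *consistent* if all copies of each block agree. A consistent plan exists exactly when the formula is satisfiable.

**The gap.** Let $\psi$ be the value of $\Psi$ for a plan. Regard it as a function of $\tau$ and of independent variables $\omega_j^t$ in the unit cube, and expand it as $\psi=\sum_{j\ge1}\tau^j\psi_j$. By analyticity and compactness, there is a constant $C_0\ge4\lambda$, independent of $\Gamma$, such that

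$$\Big\|\psi-\sum_{i\le j}\tau^i\psi_i\Big\|_F\le C_0\tau^{j+1}\qquad(1\le j\le L)\tag{11}$$

for all small $\tau$.

A nonlinear monomial of weight $j$ involves only blocks with index below $j$. Thus, for $j\le L$,

$$\psi_j=\sum_tc_{tj}\omega_j^t+\chi_j,$$

where $\chi_j$ depends only on the $\omega_i^t$ with $i<j$. When all copies agree, Lemma 4 gives $\psi_1=\dots=\psi_L=0$, and hence $\chi_j=0$. Since $\chi_j$ does not involve blocks $j,\dots,L$, it vanishes whenever the copies of $\omega_1,\dots,\omega_{j-1}$ agree.

For a consistent plan, $\|\psi\|_F\le C_0\tau^{L+1}$ and $\sum_t\bar p_t=0$. By (4),

$$J-J_0\le c_2C_0^2\tau^{2L+2}.$$

For an inconsistent plan, at least one of the following cases occurs.

- *The copies of some $\omega_j$ disagree.* Take the least such $j$. Then $\psi_1=\dots=\psi_{j-1}=0$ and $\chi_j=0$. By (∗) and (11),
$$\|\psi\|_F\ge(\Gamma-C_0)\tau^{j+1}\ge(\Gamma-C_0)\tau^{L+1}.$$
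- *The copies of some $\pi_j$ or $\pi_j'$ disagree.* Write $\sum_t\bar p_t=\sum_{i=1}^{2L}\tau^i\varpi_i$, where $\varpi_{2j-1}=\sum_tc_{tj}\pi_j^t$ and $\varpi_{2j}=\sum_tc_{tj}\pi_j'^t$. Each $\varpi_i$ has sup norm at most $2\lambda$. By (∗), the first nonzero one has sup norm at least $\Gamma\tau$. For $\tau\le\frac12$, this gives
$$\Big\|\sum_t\bar p_t\Big\|_\infty\ge(\Gamma-C_0)\tau^{2L+1}.$$

Choose $\Gamma\ge C_0+1$ with $c_1(\Gamma-C_0)>c_2C_0^2+1$, and set $\gamma=\tau^{2L+2}$. By (4), every inconsistent plan costs more than $\gamma$ above every consistent plan. The formula is therefore satisfiable if and only if the returned $\gamma$-optimal plan is consistent.

**The running time.** Each list has $O(2^{hn/L})=O(2^{2n/(h+1)})$ entries, and all numbers have $O(n)$ bits. The tables thus have size $\mathsf s\le\operatorname{poly}(n)\,2^{4n/(h+1)}$. They and $\mathcal D$ can be constructed within the same time bound. The horizon is a constant.

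Since $b=\Theta(2^{n/(2\mu L(L-2))})$, we have

$$\gamma^{-1}=\Theta\big(2^{\,n(L+1)/(\mu(L-2))}\big).$$

The formula is therefore decided in time $\operatorname{poly}(n)\,2^{e_hn}$, where

$$e_h=\Big(1-\frac\theta\mu\Big)\frac{L+1}{L-2}+\frac{4a}{h+1}.$$

For large $h$, we have $e_h<1-\theta/(2\mu)$. This saving does not depend on $K$, which contradicts SETH. ∎

## References

[1] J. Wakulicz, H. Kong and S. Sukkarieh, "Active information acquisition under arbitrary unknown disturbances," arXiv:2109.09079, 2021.

[2] N. Atanasov, J. Le Ny, K. Daniilidis and G. J. Pappas, "Information acquisition with sensing robots: Algorithms and error bounds," *Proc. ICRA*, 2014. arXiv:1309.5390.

[3] M. P. Vitus, W. Zhang, A. Abate, J. Hu and C. J. Tomlin, "On efficient sensor scheduling for linear dynamical systems," *Automatica*, vol. 48, 2012.

[4] Y. Kantaros, B. Schlotfeldt, N. Atanasov and G. J. Pappas, "Asymptotically optimal planning for non-myopic multi-robot information gathering," *Proc. Robotics: Science and Systems*, 2019.

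[5] M. Hibbard, K. Tuggle and T. Tanaka, "Point-based value iteration and approximately optimal dynamic sensor selection for linear-Gaussian processes," arXiv:2012.12842, 2020.

[6] S. Gillijns and B. De Moor, "Unbiased minimum-variance input and state estimation for linear discrete-time systems," *Automatica*, vol. 43, 2007.

[7] M. Darouach, M. Zasadzinski, A. Bassong Onana and S. Nowakowski, "Kalman filtering with unknown inputs via optimal state estimation of singular systems," *Int. J. Systems Science*, vol. 26, 1995.

[8] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approximation Theory*, vol. 10, 1974.

[9] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Math. J.*, vol. 16, 1975.

[10] S. Arya, G. D. da Fonseca and D. M. Mount, "Near-optimal ε-kernel construction and related problems," *Proc. SoCG*, 2017. arXiv:1703.10868.

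[11] S. Gaubert, W. McEneaney and Z. Qu, "Curse of dimensionality reduction in max-plus based approximation methods: Theoretical estimates and improved pruning algorithms," *Proc. CDC-ECC*, 2011. arXiv:1109.5241.

[12] W. Zhang, J. Hu and A. Abate, "Infinite-horizon switched LQR problems in discrete time: A suboptimal algorithm with performance analysis," *IEEE Trans. Automatic Control*, vol. 57, 2012.

[13] A. Abboud, K. Bringmann, D. Hermelin and D. Shabtay, "SETH-based lower bounds for Subset Sum and Bicriteria Path," *Proc. SODA*, 2019. arXiv:1704.04546.

[14] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Nat. Acad. Sci. USA*, vol. 32, 1946.

[15] R. Impagliazzo and R. Paturi, "On the complexity of k-SAT," *J. Computer and System Sciences*, vol. 62, 2001.
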